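# COUNTING THE LINEAR REGIONS OF A TOP-$s$ SELF-ATTENTION HEAD OF FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse attention has been argued to simplify a network by reducing its number of linear regions. We determine how far this goes for one self-attention head of fixed dimension $r\ge2$, in which each of $p$ words attends to its $s\le p/\log p$ highest-scoring words. Up to a factor $e^{O(p\log\log p)}$, the number of attention masks is
$$\min\{p^s,\ \kappa_r(p,s)\,p^{\lfloor r/2\rfloor}s^{\lceil r/2\rceil}\}^{\,p},$$
where $\kappa_r(p,s)$ is the maximum number of $s$-sets of $p$ points in $\mathbb R^r$. For $s=p^{o(1)}$ this equals $p^{(\min\{s,2\lfloor r/2\rfloor\}+o(1))p}$, so sparsity lowers the exponent only when $s$ falls below the head dimension. For polynomial $s$, finding the exponent is equivalent to finding that of the classical $k$-set problem.

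When the head averages the selected values and feeds $n_1$ ReLU units, we also obtain the logarithm of the maximal number of linear regions up to a factor $1+o(1)$. This holds for $s\ge2\lfloor r/2\rfloor$ and a sufficiently large fixed embedding dimension, provided that $s=p^{o(1)}$ or $n_1\le p^{1+o(1)}$.

## 1 INTRODUCTION

Self-attention (Vaswani et al., 2017) compares every word of a sentence with every other word. Top-$s$ attention keeps only the $s$ best matches of each word (Gupta et al., 2021). It is natural to ask whether this restriction also makes the resulting function simpler.

*Understanding Attention Mechanisms* (UAM) studies this question through the number of linear regions (Montúfar et al., 2014). Its Theorem 3 gives the lower bound $\lfloor n_1/s\rfloor^s$ for $n_1$ ReLU units behind a fixed $s$-sparse mask. The accompanying remark extends this to self-attention, with $s$ the number of words that one word may attend to, and interprets it as a reduction in complexity. That interpretation needs an upper bound as well. It must also account for the mask itself, which in self-attention changes with the input.

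Later work treats other settings. Su & Liu (2026) give tight region counts for top-1 attention with a single varying query and fixed keys. Gu et al. (2026) obtain lower bounds by approximating maxout networks. When all queries and keys vary, masks are sign patterns of low-rank matrices. These are usually counted with the theorem of Warren (1968), as in Alon et al. (1985; 2016), and Sauermann (2021) shows that such counts have the right exponent in great generality when no sparsity is imposed. For large constant $s$, the classical arguments leave a wide gap: fixing the keys gives about $p^{\lfloor r/2\rfloor p}$ masks, while Warren's theorem allows about $p^{(2r+1)p}$.

Our main result determines the number of top-$s$ masks, up to lower-order terms in the exponent, for fixed $r\ge 2$ and all $s\le p/\log p$. For small $s$, the lower bound comes from a lattice construction in which almost every query and every key carries as much information as possible, with exactly $s$ ones per row and nearly full rank. For larger $s$, we reduce the count in both directions to the $k$-set problem of Erdős et al. (1973). We then count linear regions under the conditions given in the abstract.

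Several ingredients are borrowed. Random sampling and bottom-vertex triangulations come from Clarkson (1988) and Clarkson & Shor (1989), and Lemma 1 is a variant of Warren's argument. Using a few objects as rulers for all the others is a familiar counting device; see Sauermann (2021). Making one term of a sum dominate by separating scales is standard in tropical geometry.

## 2 SPARSE ATTENTION MODEL

A sentence is $X=(x^1,\dots,x^p)\in\mathbb R^{t\times p}$. Its queries, keys and values are
$$q_i=w^Qx^i\in\mathbb R^r,\qquad k_j=w^Kx^j\in\mathbb R^r,\qquad v_j=w^Vx^j\in\mathbb R^{d_v}.$$
Let $\Omega$ be the open set of sentences for which, for each $i$, the $s$th and $(s+1)$st largest of the scores $\langle q_i,k_j\rangle$ differ. On $\Omega$, the *mask* $S\in\{0,1\}^{p\times p}$ marks the $s$ largest scores in each row. We write $M$ for the number of masks obtained as the $q_i$ and $k_j$ range freely over $\mathbb R^r$. This number does not depend on how the selected words are weighted.

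Linear regions require a piecewise linear model, so we average the selected values. As in UAM, the result is flattened and passed to a two-layer network:
$$f(X)=\sum_{u=1}^{n_1}w^{(2)}_u\,\phi\big(\langle w^{(1)}_u,\,SV/s\rangle\big).\tag{1}$$
Here $V\in\mathbb R^{p\times d_v}$ has rows $v_j$, each $w^{(1)}_u\in\mathbb R^{p\times d_v}$, $n_1\ge1$, and $\phi$ is the ReLU.

**Definition 1.** A *linear region* is a maximal connected open subset of $\Omega$ on which $f$ is linear. Let $N_{\rm reg}$ be the number of linear regions, and $N_{\rm map}$ the number of distinct linear functions that $f$ computes on them, each maximized over all weights.

Clearly $N_{\rm map}\le N_{\rm reg}$.

**Definition 2.** An *$s$-set* of a list of points in $\mathbb R^r$ is a set of $s$ of them that a hyperplane strictly separates from the rest. Let $\kappa_r(p,s)$ be the maximum number of $s$-sets of $p$ points.

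## 3 COUNTING ANALYSES ON SPARSE SELF-ATTENTION

Section 3.1 counts masks and Section 3.2 counts linear regions. Throughout,
$$\rho=\lfloor r/2\rfloor,\qquad \Phi=\min\{p^s,\ \kappa_r(p,s)\,p^{\rho}s^{r-\rho}\}.$$

### 3.1 Asymptotic number of attention masks

We use two assumptions.

(A1) The dimensions $r\ge2$, $d_v\ge1$ and $t$ are fixed, and $p\to\infty$.

(A2) The sparsity level satisfies $1\le s\le p/\log p$.

**Theorem 1.** *Under (A1) and (A2), uniformly in $s$,*
$$\log M=p\log\Phi+O(p\log\log p).$$

**Remark:** With the best fixed keys, the queries generate $\kappa_r(p,s)^p$ masks. Letting the keys vary contributes a further factor $p^\rho s^{r-\rho}$ per word, until the trivial limit $p^s$ is reached.

### 3.2 Asymptotic number of linear regions

The lower bounds for the network (1) use two more assumptions.

(A3) The embedding dimension satisfies $t\ge2r+d_v$.

(A4) Either $s=p^{o(1)}$, or $n_1\le p^{1+o(1)}$.

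**Theorem 2.** *Under (A1) to (A4),*
$$\log N_{\rm map}=(1+o(1))\,p\,\big[\log\Phi+d_v\log(1+n_1/p)\big].$$
*If also $s\ge2\rho$, the same formula holds for $\log N_{\rm reg}$. Neither upper bound needs (A3) or (A4).*

**Remark:** For $s=p^{o(1)}$, the width enters with exponent about $pd_v$, even when $s=1$. The exponent $s$ in $\lfloor n_1/s\rfloor^s$ therefore does not describe self-attention.

## 4 ON THE EFFECT OF SPARSITY

### 4.1 On small sparsity levels

**Corollary 1.** *Under (A1), if $s=p^{o(1)}$, then $M=p^{(\min\{s,2\rho\}+o(1))p}$. If also (A3) holds and $s\ge2\rho$, then for every width $n_1$,*
$$\log N_{\rm reg}=(1+o(1))\,p\,\big[2\rho\log p+d_v\log(1+n_1/p)\big].$$

**Remark:** The last expression does not involve $s$. Reducing the number of attended words from any $p^{o(1)}$ to $2\lfloor r/2\rfloor$ leaves the leading term unchanged.

For fixed $s$, an even head dimension $r\ge s$ already realizes a $p^{-o(p)}$ fraction of all $\binom ps^p$ masks. With fixed keys this requires $r\ge2s$, by Lemma 4(b).

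### 4.2 On polynomial sparsity levels

**Corollary 2.** *Fix $r\ge2$ and $0<\alpha<1$, and let $s=\lfloor p^\alpha\rfloor$. For every $\beta$,*
$$\kappa_r(p,s)\le p^{\beta+o(1)}\iff M\le p^{(\beta+\rho+\alpha(r-\rho)+o(1))p}.$$
*The same holds with both inequalities reversed. Under (A1), (A3) and $n_1\le p^{1+o(1)}$, one may replace $M$ by $N_{\rm reg}$.*

**Remark:** For $r=2$, points in convex position give $\kappa_2(p,s)\ge p$, and Dey (1998) gives $\kappa_2(p,s)=O(ps^{1/3})$. Thus $\log M/(p\log p)$ lies asymptotically between $2+\alpha$ and $2+4\alpha/3$. It tends to $2+\alpha$ exactly when $\kappa_2(p,s)=p^{1+o(1)}$.

### 4.3 On disconnected regions

The condition $s\ge2\rho$ in Theorem 2 cannot simply be dropped.

**Proposition 1.** *Assume (A1) and (A3), with $r\in\{2,3\}$, $s=1$ and $n_1\le p^{1+o(1)}$. Then $N_{\rm map}=p^{(1+o(1))p}$, whereas $N_{\rm reg}=p^{(2+o(1))p}$.*

## 5 CONCLUSIONS

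For one head of fixed dimension, the number of top-$s$ masks has three regimes. Its exponent grows linearly in $s$ up to $2\lfloor r/2\rfloor$, stays constant while $s=p^{o(1)}$, and is then governed by the $k$-set problem. We do not evaluate $\kappa_r(p,s)$ for polynomial $s$. We also leave open the number of connected regions when $r\ge4$ and $s<2\lfloor r/2\rfloor$, and the case of growing head dimension.

## REFERENCES

N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016.

K. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Comput.*, 17, 1988.

K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.

T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14, 1965.

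T. Dey. Improved bounds for planar $k$-sets and related problems. *Discrete Comput. Geom.*, 19, 1998.

P. Erdős, L. Lovász, A. Simmons, and E. Straus. Dissection graphs of planar point sets. In *A Survey of Combinatorial Theory*, 1973.

L. Gu, L. Yang, and F. Zhou. On the expressive power of transformers for maxout networks and continuous piecewise linear functions. arXiv:2603.03084, 2026.

A. Gupta, G. Dar, S. Goodman, D. Ciprut, and J. Berant. Memory-efficient transformers via top-$k$ attention. *SustaiNLP*, 2021.

P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.

J. Milnor. On the Betti numbers of real varieties. *Proc. AMS*, 15, 1964.

G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NIPS*, 2014.

L. Sauermann. On the speed of algebraically defined graph classes. arXiv:1908.11575, 2021.

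Y. Su and Y. Liu. Geometric capacity of transformers: A tropical geometry perspective. arXiv:2604.14727, 2026.

UAM. *Understanding Attention Mechanisms*. Manuscript.

A. Vaswani et al. Attention is all you need. *NIPS*, 2017.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 133, 1968.

# Appendices

Section A discusses the assumptions, Section B collects auxiliary lemmas, and Section C contains the main proofs. Throughout, $p$ is large and
$$m=\lceil p/\log p\rceil,\qquad L=\lceil\log p\rceil.$$
Constants $C$ depend only on the fixed dimensions and may change from line to line.

## A JUSTIFICATION OF ASSUMPTIONS

(A1) and (A2) describe long sentences in which each word attends to a vanishing fraction of the others. (A3) allows queries, keys and values to vary independently. (A4) covers every width when $s$ is small, and covers $p^{o(1)}$ hidden units per word for every $s$ in (A2).

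We need (A4) only because our masks for polynomial $s$ have low rank. If a skip connection replaces $SV/s$ by $(2I+S/s)V$, the matrix acting on $V$ is always invertible. The proof of Theorem 2 then applies without (A4).

## B AUXILIARY LEMMAS

### B.1 Connected components

**Lemma 1.** *Let $\mathcal P_1,\dots,\mathcal P_g$ be families of real polynomials of degree at most $D$ on $\mathbb R^n$. Suppose that $\mathcal P_l$ has $M_l$ members, all of them polynomials in the same $n_l$ linear forms. Then the set where none of the polynomials vanishes has at most*
$$(2D)^n\prod_l\big(2e(1+M_l/n_l)\big)^{n_l}$$
*connected components.*

*Proof.* Choose a point in each of finitely many components. For each polynomial $P$, choose $\varepsilon_P>0$ smaller than $|P|$ at all these points. Make the $\varepsilon_P$ algebraically independent over the field generated by the coefficients of the polynomials, written in their linear forms. The chosen points lie in different components of $Z=\{|P|\ge\varepsilon_P\text{ for all }P\}$.

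In a component $Z_0$ of $Z$, take a point $x$ at which the set $I$ of tight constraints is largest. Let $W$ be the component through $x$ of the variety $\{P=P(x):P\in I\}$. No further constraint is tight on $W\cap Z_0$, so this set is both open and closed in $W$. Hence $W\subseteq Z_0$.

Any $n_l+1$ members of $\mathcal P_l$ are algebraically dependent, so $|I\cap\mathcal P_l|\le n_l$. The number of choices of $I$ and its signs is therefore at most $\prod_l\sum_{j\le n_l}2^j\binom{M_l}{j}$, which is at most the product in the statement. Each resulting variety has at most $D(2D-1)^{n-1}$ components (Milnor, 1964). ∎

### B.2 Arrangements

A list $h$ of more than $r$ vectors in $\mathbb R^{r+1}$ is *generic* if any $r+1$ of them are independent. The hyperplanes $h_i^\perp$ divide space into open *cells*. A *vertex* is a generalized cross product $\pm h_{i_1}\wedge\dots\wedge h_{i_r}$, and its *name* consists of the sign and the indices. The *level* of a vertex or cell is the number of $h_i$ having positive inner product with it.

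We use the bottom-vertex triangulation $T(h)$. Order the vertices by name. For each complete flag of faces $F_1\subset\dots\subset F_{r+1}$, take the cone generated by the first vertices of these faces, and keep it if it is full-dimensional. These simplicial cones cover $\mathbb R^{r+1}$, and each lies in the closure of a cell.

Charge each cone to its generator on the ray $F_1$. A vertex receives at most $2^rr!$ charges. The names of the cones, the charges and the levels depend only on the signs of the determinants of $h$.

**Lemma 2 (Clarkson & Shor, 1989).** *A generic list of $n$ vectors has $O(n^\rho(\ell+1)^{r-\rho})$ vertices of level at most $\ell$.*

*Proof.* Assume $\ell\le n$, and keep each vector independently with probability $1/(\ell+2)$. Each vertex under consideration becomes a vertex of level zero with probability at least $(\ell+2)^{-r}/e$. By the upper bound theorem (McMullen, 1970), $n'$ vectors have $O(1+n'^\rho)$ vertices of level zero. Take expectations. ∎

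A vector *crosses* a cone unless its inner products with the generators are all positive or all negative. A group of vectors crosses a cone if one of its members does.

**Lemma 3.** *Let a generic list be partitioned into $n$ groups of size at most $(r+1)^2$, and let $r<n'\le n$. There is a list $h$ of $n'$ vectors, taken from distinct groups, such that each cone of $T(h)$ is crossed by at most $C(n/n')\log n$ groups.*

*Proof.* Choose $n'$ distinct groups uniformly, and then one vector uniformly from each. There are $n^{O(1)}$ cones generated by $r+1$ vertices of the full list. Suppose that $\lambda$ groups contain a vector taking both signs on one such cone. By Maclaurin's inequality, the probability of choosing no such vector is at most
$$\Big(1-\frac{\lambda}{(r+1)^2n}\Big)^{n'}.$$
By a union bound, some sample contains such a vector for every cone with $\lambda\ge C(n/n')\log n$. None of those cones belongs to $T(h)$. Finally, at most $r(r+1)$ vectors vanish on a generator of a given cone. ∎

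### B.3 Regularity of the $s$-set function

Write $\kappa=\kappa_r(p,s)$ and $K=\max\{\kappa,p^\rho\}$. Points $k_j$ correspond to vectors $(k_j,1)$, and their $s$-sets correspond to cells of level $s$. Small perturbations destroy no $s$-sets, so extremal lists may be taken generic.

**Lemma 4.** *Assume (A2).*

*(a) Some list of at most $2m$ points has at least $\kappa/\log^Cp$ $s$-sets whose separating normals, directed toward the selected points, lie in one open halfspace.*

*(b) We have $p^{\min\{s,\rho\}}/\log^Cp\le\kappa\le Cp^\rho s^{r-\rho}$.*

*(c) For $\lambda\ge\log p$, a generic list of $p$ vectors with positive last coordinates has at most $\lambda^CK$ vertices with level in $[s-\lambda,s+\lambda]$.*

*Proof.* Let $G$ be the maximum of $\kappa_r(n,j)$ over $n\le m$ and $0\le j\le\min\{n,s\}$. We first show that
$$\kappa_r(n,j)\le G\log^Cp\qquad(n\le p,\ j\le s).\tag{2}$$
For $n>m$, apply Lemma 3 with singleton groups and a sample of size $\lceil C\log^2p\rceil$. This gives $O(\log^{2r}p)$ cones, each crossed by at most $m$ vectors. Consider the $j$-sets having a separating vector in a given cone. They agree on all points that do not cross it. On the remaining points they are $j'$-sets, for one value $j'\le j$. There are at most $G$ of them, which proves (2).

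(a) Take a list and a size $j$ attaining $G$. After perturbing the normals and possibly reflecting, at least half of its $j$-sets have a normal with positive first coordinate. Add $s-j$ points far away in direction $e_1$. This gives at least $G/2$ $s$-sets on at most $2m$ points, and (2) proves (a). Adding further points far away in direction $-e_1$ also shows that
$$G\le2\kappa.\tag{3}$$

(b) Every set of at most $\rho$ vertices of a cyclic $r$-polytope spans a face. Hence $G\ge\binom m{\min\{s,\rho\}}$, and (3) gives the lower bound. Every cell of level $s$ has a vertex of level at most $s$, and each vertex belongs to $2^r$ cells. Lemma 2 gives the upper bound.

(c) If $s\le10\lambda$, use Lemma 2. Otherwise delete each vector independently with probability $4\lambda/s<0.4$.

For a vertex with level in $[s-\lambda,s+\lambda]$, the number of deleted positive vectors has mean between $3.6\lambda$ and $4.4\lambda$. By Chebyshev's inequality, it lies in $[2\lambda,6\lambda]$ with probability at least $1/2$. Thus, with probability at least $0.6^r/2$, the vertex survives with level in $[s-7\lambda,s-\lambda]$.

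To count such vertices in the remaining list, intersect its arrangement with two generic opposite affine hyperplanes, and choose a generic height function on each. Every vertex is the unique lowest point of one adjacent cell in its section. This maps vertices to cells at most two-to-one, and raises the level by at most $r\le\lambda$. By (2) and (3), there are at most $2(7\lambda+1)\kappa\log^Cp$ cells with level in $[s-7\lambda,s]$. Taking expectations proves (c). ∎

### B.4 Combining masks

Call a zero-one matrix $B$ *$d$-positive* if there are $a_i,b_j\in(0,\infty)^d$ such that $\langle a_i,b_j\rangle<1$ when $B_{ij}=1$, and $\langle a_i,b_j\rangle>1$ when $B_{ij}=0$.

**Lemma 5.**

*(a) If a $p\times p$ matrix $B$ is $r$-positive, some top-$s$ mask agrees with it on every row having exactly $s$ ones. Conversely, a rectangular top-$s$ mask whose queries lie in an open halfspace of $\mathbb R^r$ is $r$-positive.*

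*(b) For $d\ge2$, being $d$-positive is preserved by block-diagonal sums, by adding zero rows or columns, and by increasing $d$.*

*(c) Give each row a type $y(i)\in\mathbb Z^\rho$ with coordinate sum $0$, and each column a type $z(j)\in\mathbb Z^\rho$ with coordinate sum $1$. Suppose that $B^1,\dots,B^\rho$ are $2$-positive, and that $B^l_{ij}=1$ only if $z(j)-y(i)=e_l$. Then $\sum_lB^l$ is $2\rho$-positive.*

*Proof.* (a) Take $q_i=-a_i$ and $k_j=b_j$, and perturb to break ties. For the converse, change basis so that every $-q_i$ has positive coordinates, applying the dual change to the keys. Translate the keys into the positive orthant. The selected keys have the $s$ smallest values of $\langle-q_i,k_j\rangle>0$, so each query can be rescaled to have threshold $1$.

(b) In block $c$, multiply the first two coordinates of each $a_i$ by $\Lambda^c,\Lambda^{-c}$, and those of each $b_j$ by $\Lambda^{-c},\Lambda^c$. Inner products within a block are unchanged, and those between blocks tend to infinity with $\Lambda$. Very large vectors give zero rows and columns. A very small extra coordinate increases $d$.

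(c) Let $a^l_i,b^l_j$ represent $B^l$. Concatenate the vectors $\Lambda^{-y_l(i)-1}a_i^l$ to form $a_i$, and the vectors $\Lambda^{z_l(j)}b_j^l$ to form $b_j$. Then
$$\langle a_i,b_j\rangle=\sum_{l=1}^\rho\Lambda^{z_l(j)-y_l(i)-1}\langle a_i^l,b_j^l\rangle.$$
If $B^l_{ij}=1$, the $l$th term is a constant below $1$ and the other terms are $O(1/\Lambda)$. Now suppose that every $B^l_{ij}=0$. The integers $z_l(j)-y_l(i)$ sum to $1$, so one of them is at least $1$, and the corresponding term exceeds $1$. Take $\Lambda$ large. ∎

## C PROOFS

### C.1 The lattice construction

**Proposition 2.** *For $1\le s\le\sqrt p$, there are at least*
$$\exp\big(\min\{s,2\rho\}\,p\log p-O(p\log\log p)\big)$$
*top-$s$ masks of rank $p-O(p/\log p)$.*

*Proof.* Let $n=\lfloor p/L^{\rho-1}\rfloor$. For $0\le w\le s$, let $T_w$ be the $(n-s)\times n$ matrix whose row $i$ has ones in columns $i,\dots,i+w-1$. This matrix is $2$-positive. Indeed, with $i'=i+(w-1)/2$, take
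$$a_i=\frac{(e^{i'},e^{-i'})}{2\cosh(w/2)},\qquad b_j=(e^{-j},e^j),\qquad\text{so that}\quad\langle a_i,b_j\rangle=\frac{\cosh(i'-j)}{\cosh(w/2)}.$$

We count the matrices obtained by permuting the rows and columns of $T_w$. For $w=1$ there are $n!/s!$. For $w\ge2$, the pairs of rows sharing exactly $w-1$ columns form a path, so a symmetry of $T_w$ fixes or reverses the row order. The nonzero columns are distinct, and at most $s$ columns are zero. Hence there are at least $n!(n-s)!/(2\,s!)$ permuted copies. Since $s\log n=O(n)$, in all cases the logarithm of the number of copies is at least
$$\min\{w,2\}\,n\log n-O(n).\tag{4}$$

Choose integers $w_1,\dots,w_\rho\ge0$ such that
$$w_\rho\ge1,\qquad\sum_lw_l=s,\qquad\sum_l\min\{w_l,2\}=\min\{s,2\rho\}.$$
Use the row types with sum $0$ whose first $\rho-1$ coordinates lie in $\{1,\dots,L-1\}$, and give each type $n-s$ rows. Use the column types with sum $1$ whose first $\rho-1$ coordinates lie in $\{1,\dots,L\}$, and give each type $n$ columns. This uses at most $p$ columns and $p-O(p/\log p)$ rows.

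For every row type $y$ and every $l$, put an arbitrary permuted copy of $T_{w_l}$ in the block $(y,y+e_l)$. For fixed $l$, these blocks have disjoint rows and disjoint columns, so they form a $2$-positive matrix $B^l$. By Lemma 5, $B=\sum_lB^l$ is $r$-positive. Each of its rows has exactly $s$ ones.

The rows of $B$ are independent. To see this, restrict to the column types $y+e_\rho$ and order the types by $y_1+\dots+y_{\rho-1}$. The matrix is then block triangular. Its diagonal blocks are permuted copies of $T_{w_\rho}$, which has full row rank.

Pad $B$ with zero rows and columns, and apply Lemma 5(a). Different choices of blocks give different masks. Summing (4) over all blocks and using $\log n=\log p-O(\log\log p)$ gives the count. ∎

### C.2 The construction for larger sparsity levels

**Proposition 3.** *For $L\le s\le p/\log p$,*
$$\log M\ge p\log(\kappa\,p^\rho s^{r-\rho})-O(p\log\log p).$$

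*Proof.* We form a block-diagonal sum. The first block uses nearly all the keys, and the second uses nearly all the queries.

**a. The first block.** Let $n_0=\lfloor(p-2m)/s\rfloor$, and take $n_0s$ keys. Write $\mathbb R^r$ as a product of $\rho$ factors of dimension $2$ or $3$. Each query will be supported on one factor, so the factors can be treated independently.

In a factor of dimension $d$, partition the keys into $n_0$ numbered clusters of size $s$, keeping the first and last clusters fixed. Put key $j$ of cluster $u$ at $c_u+\varepsilon z_j$, where
$$c_u=ue_1+u^2e_2.$$
Among these centers, the normal $\nu_u=(2u+1)e_1-e_2$ is maximized exactly at $c_u$ and $c_{u+1}$.

Assign to each interior cluster $u$ the normals $\nu_{u-1}$ and $\nu_u$, and also $\nu_u+e_3$ if $d=3$. They form a basis of the factor. We may therefore choose the offsets $z_j$ so that these normals induce any $d$ prescribed orderings of the cluster. Perturb the offsets so that no normal has ties within any cluster.

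Let $\nu$ be a normal assigned to $u$, and let $u'=u\pm1$ be the other cluster at which it is maximized. For the query $\nu+\varepsilon\tau e_1$, a key $j$ in cluster $v\in\{u,u'\}$ has score
$$\langle\nu,c_u\rangle+\varepsilon\big(\langle\nu,z_j\rangle+\tau v\big)+O(\varepsilon^2).$$
All other keys have lower scores when $\varepsilon$ is small. Varying $\tau$ slides the scores of one cluster past those of the other. So for each $1\le i\le s$, some such query selects the first $i$ keys of cluster $u$ in the order given by $\nu$, together with $s-i$ keys of cluster $u'$.

Include these queries for $i=s$ and for all positive multiples of $L$ below $s$. Over all factors, this takes at most $2rp/L$ rows. The rows determine each interior cluster. They also determine each of its orderings up to permutations within groups of size at most $L$, hence up to $L^s$ possibilities.

Put $n'=(n_0-2)s\ge p-5m$. One factor yields at least
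$$\frac{n'!}{(s!)^{n_0-2}}\Big(\frac{s!}{L^s}\Big)^{d(n_0-2)}
=\exp\big(p\log p+(d-1)p\log s-O(p\log\log p)\big)$$
matrices. Multiplying over the factors gives $(p^\rho s^{r-\rho})^pe^{-O(p\log\log p)}$ choices for the first block.

For each query, the second coordinates of the factors sum to $-1$. The queries therefore lie in an open halfspace, and the block is $r$-positive by Lemma 5(a).

**b. The second block.** Take the keys of Lemma 4(a). Give each of the remaining $p-O(p/\log p)$ rows any of the $s$-sets supplied there. Since $\kappa\le Cp^r$, this gives at least $\kappa^pe^{-O(p\log\log p)}$ choices, all of them $r$-positive.

Combine the two blocks by Lemma 5(b), adding zero columns for unused keys. Every row has exactly $s$ ones, so the result is a top-$s$ mask. ∎

### C.3 The upper bound

**Proposition 4.** *Under (A1) and (A2), put $\Psi=Kp^\rho s^{r-\rho}\log^Cp$. For a suitable $C$,*
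$$M\le\Psi^p,\qquad N_{\rm reg}\le\Psi^p(1+n_1/p)^{pd_v}.$$

*Proof.* We enclose the keys and queries in cones described by only $O(m)$ real variables. These cones will decide all but $O(p\log^2p)$ entries of the mask.

To *thicken* a nonzero vector means to replace it by $r+1$ nearby vectors forming a basis in which it has positive coordinates. When finitely many vectors are thickened, the new list can be made generic. Given a finite set $Y$ of nonzero vectors, we can also arrange that no member of $Y$ is orthogonal to a vertex of the new list, or lies in a proper subspace spanned by its vertices. To do so, apply a generic linear map near the identity to the whole new list; its vertices move by the inverse transpose, up to a positive factor. We then say that the thickening *avoids* $Y$.

**a. Enclosing the keys.** Fix queries and keys with mask $S$. Choose thresholds $\theta_i$ such that, for
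$$a_i=(q_i,-\theta_i),\qquad b_j=(k_j,1),$$
the product $\langle a_i,b_j\rangle$ is positive when $S_{ij}=1$ and negative otherwise. Add dummy vectors $a_{p+1}=\dots=a_{2p}=(0,\dots,0,-1)$.

Thicken each $a_i$ into a group $A_i$, preserving its signs against all $b_j$ and avoiding all $a_i$ and $b_j$. Lemma 3 gives a list $h$ of $m$ vectors. Each $b_j$ lies in the interior of a cone $\Delta_j\in T(h)$, which is crossed by at most $\lambda=C\log^2p$ groups.

If $A_i$ does not cross $\Delta_j$, then every member of $A_i$, and hence $a_i$, has the sign of $\langle a_i,b_j\rangle$ on all generators of $\Delta_j$. Since $\lambda<p$, this applies to some dummy group. All generators of $\Delta_j$ therefore have positive last coordinate.

For $i\le p$, let $f_i$ be the number of indices $j$ for which $A_i$ crosses $\Delta_j$. Then $\sum_if_i\le p\lambda$.

**b. Enclosing the queries.** Thicken the generators of each $\Delta_j$ to form a group $B_j$ of $(r+1)^2$ vectors. Preserve their signs against $a_1,\dots,a_{2p}$, and avoid these vectors and all vertices of $h$.

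Lemma 3 gives a list $h'$ of $m$ vectors, taken from the groups indexed by some set $J$. Each $a_i$ with $i\le p$ lies in the interior of a cone $\Gamma_i\in T(h')$, crossed by at most $\lambda$ groups. For fixed $i$, the following thus holds for all but $f_i+\lambda$ indices $j$:

$(*)$ Every member of $B_j$, and hence every generator of $\Delta_j$, has the sign of $\langle a_i,b_j\rangle$ on every generator of $\Gamma_i$.

**c. Counting the enclosures.** We make a *record* in three parts.

First, record $J$, the signs of all determinants of $h$ and of $h'$, and the signs of all inner products between a vertex of $h$ and a vertex of $h'$. These are $m^{O(1)}$ nonvanishing polynomials of bounded degree in $O(m)$ variables. By Lemma 1, this part has $2^pe^{O(m\log m)}=e^{O(p)}$ possibilities.

Second, record the names of the cones $\Delta_j$. Let $c_j$ be the $j$th column sum of $S$, so that $\sum_jc_j=ps$. Since $h$ contains at most one vector from each group, every generator of $\Delta_j$ has level at most $c_j$. Round each $c_j+1$ up to a power of two; there are $(C\log p)^p$ possible rounded sequences. Given one, Lemma 2, the charging rule and the arithmetic-geometric mean inequality leave at most
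$$\prod_jCp^\rho(2c_j+2)^{r-\rho}\le(Cp^\rho s^{r-\rho})^p$$
choices.

Third, record the names of the cones $\Gamma_i$. Form a list $H$ of $p$ vectors by adding to $h'$ the first generator of $\Delta_j$ for each $j\notin J$. The first two parts of the record determine the level, with respect to $H$, of every vertex of $h'$. By $(*)$, the generators of $\Gamma_i$ have such levels within $f_i+\lambda$ of $s$.

All vectors of $H$ have positive last coordinate, and no vertex of $h'$ is orthogonal to an added vector. A small perturbation of the added vectors therefore makes $H$ generic without changing these levels. So Lemma 4(c) applies.

Round $f_i+\lambda$ up to a power of two $\lambda_i$. There are again $(C\log p)^p$ rounded sequences, and $\sum_i\lambda_i\le4p\lambda$. Given one, the number of choices is at most
$$\prod_iC\lambda_i^CK\le(K\log^Cp)^p.$$
In total there are at most $(Kp^\rho s^{r-\rho}\log^Cp)^p$ records.

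**d. Counting masks.** Call $(i,j)$ *settled* if all inner products between generators of $\Gamma_i$ and generators of $\Delta_j$ have the same sign. The record determines the settled pairs and, by bilinearity, their entries in $S$. By $(*)$, at most $2p\lambda$ pairs are unsettled.

The remaining entries are signs of $O(p\log^2p)$ quadratic polynomials in $(2r+1)p$ variables. Lemma 1 leaves $(\log p)^{O(p)}$ masks per record. This proves the bound on $M$.

**e. Counting connected regions.** Fix the weights and a linear region $\omega$. The mask $S$ is constant on $\omega$. With $S$ fixed, the preactivations in (1) are linear functions of $X$; discard those that vanish identically. Choose $X\in\omega$ at which none of the others vanishes, and construct its record.

Now regard $(X,\theta,h,h')$ as $O(p)$ free variables. Regard $\Delta_j$ and $\Gamma_i$ as the cones generated by the vertices with the recorded names. Consider three families of polynomials, determined by the record and $S$:

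1. The $O(p^2)$ inner products between generators of the $\Gamma_i$ and the $\Delta_j$. They involve only the $O(m)$ variables in $h,h'$.
2. The $O(p\log^2p)$ products $\langle a_i,b_j\rangle$ for unsettled pairs, together with the $O(p)$ determinants that express $b_j\in\operatorname{int}\Delta_j$ and $a_i\in\operatorname{int}\Gamma_i$ by Cramer's rule.
3. The remaining preactivations. There are at most $n_1$, and they depend on the $pd_v$ entries of $V$.

All have bounded degree, and none vanishes at the constructed point. By Lemma 1, the set where none vanishes has at most
$$(\log p)^{O(p)}(1+n_1/p)^{pd_v}$$
components.

On the component containing our point, all these signs are constant. The cone memberships persist, so every $\langle a_i,b_j\rangle$ keeps its sign. Hence the mask remains $S$ and the same units remain active. The projection of this component to $X$ is a connected open subset of $\Omega$ on which $f$ is linear. It meets $\omega$, so it lies in $\omega$.

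Thus the record, the mask and the component determine the region. Multiplying their numbers completes the proof. ∎

### C.4 Proof of Theorem 1

Trivially $M\le p^{sp}$. If $s<\rho$, Lemma 4(b) gives $\Phi=p^s$ for large $p$, so this bound suffices. If $s\ge\rho$, the same lemma gives $K\le\kappa\log^Cp$, and Proposition 4 supplies the other term of the minimum.

For the lower bound with $s\ge L$, use Proposition 3. For $s<L$, Lemma 4(b) gives
$$\log\Phi\le\min\{s,2\rho\}\log p+O(\log\log p),$$
and Proposition 2 applies. ∎

### C.5 Proof of Theorem 2

**a. Upper bounds.** For each mask, Lemma 1 allows at most $e^{O(p)}(1+n_1/p)^{pd_v}$ activation patterns. Together with Theorem 1, this bounds $N_{\rm map}$.

For $s\ge2\rho$, Lemma 4(b) gives $K\le\kappa\log^Cp$ and
$$\kappa p^\rho s^{r-\rho}\le Cp^{2\rho}s^{2(r-\rho)}\le Cp^s.$$
The last inequality holds for $s\le2r$ because $s$ is then bounded, and for $s>2r$ because $s\le p$. Hence $\Psi\le\Phi\log^Cp$, and Proposition 4 bounds $N_{\rm reg}$. All errors of order $p\log\log p$ are negligible because $\Phi\ge p$.

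**b. Lower bounds.** By (A3), take $w^Q,w^K,w^V$ to be projections onto disjoint sets of coordinates. Every mask then occurs on an open set of queries and keys, with $V$ arbitrary. Set all $w_u^{(2)}=1$, and choose the entries of the $w_u^{(1)}$ algebraically independent over $\mathbb Q$.

For a mask $S$, the matrix $SV$ ranges over a rational subspace of dimension $D=d_v\operatorname{rank}S$. The $n_1$ linear forms are in general position on this subspace. They therefore cut it into $2\sum_{i<D}\binom{n_1-1}{i}$ cells (Cover, 1965). In at least half of these cells, the set $A$ of active units is nonempty, and there
$$f(X)=\frac1s\Big\langle S^\top\sum_{u\in A}w_u^{(1)},\,V\Big\rangle.$$
By linear independence of the weights over $\mathbb Q$, this function determines both $S$ and $A$.

In particular, $N_{\rm map}\ge M$. This proves the lower bound when $n_1\le p^{1+o(1)}$.

When $s=p^{o(1)}$, use the masks of Proposition 2, for which $D=(1-O(1/\log p))pd_v$. We have
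$$\log\sum_{i<D}\binom{n_1-1}{i}\ge(D-1)\log(1+n_1/p)-O(p).$$
This is trivial for $n_1\le2pd_v$, and otherwise follows from the term $i=D-1$. Lemma 4(b) gives $\Phi=p^{\min\{s,2\rho\}+o(1)}$, so multiplying by the number of masks proves the claim. Finally, $N_{\rm reg}\ge N_{\rm map}$. ∎

### C.6 Proofs of Corollaries 1 and 2

For $s=p^{o(1)}$, Lemma 4(b) gives $\Phi=p^{\min\{s,2\rho\}+o(1)}$. For $s=\lfloor p^\alpha\rfloor$, the second term in the minimum is the smaller one, so $\Phi=\kappa\,p^{\rho+\alpha(r-\rho)+o(1)}$. Substitute these expressions in Theorems 1 and 2. ∎

### C.7 Proof of Proposition 1

Theorem 2 gives $N_{\rm map}$. Since $\rho=1$ and $K=p$, Proposition 4 gives the upper bound on $N_{\rm reg}$.

For the lower bound, choose weights so that the queries and keys vary independently in a plane. When the mask is a permutation matrix, every key is the unique maximizer of a linear function. The keys are therefore the vertices of a convex polygon, and their counterclockwise cyclic order is locally constant. All $p!$ permutation masks occur with all $(p-1)!$ cyclic orders. Hence $\Omega$ has at least $p!(p-1)!$ components, each containing a linear region. ∎
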